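# A short proof of corrected sequence length bounds for binary level-1 phylogenetic networks under the CFN model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phylogenetic networks describe evolutionary histories in which lineages can merge as well as split. Frohn, Holtgrefe, van Iersel, Jones and Kelk recently stated that, under the CFN model, a binary level-1 network can be recovered from sequences of logarithmic, polylogarithmic or polynomial length, according to its parameters. We show that their theorem is false as stated. Its algorithm is inconsistent, certain 3-cycles make recovery impossible, and no algorithm attains its exponent of the depth. We give a short, self-contained proof of the theorem with these three points repaired. The proof uses only $2\times2$ minors of the correlation matrix and needs no quartet inference rules. It yields the announced logarithmic, polylogarithmic and polynomial regimes, with no restriction on how long the cycles are.

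## 1 Introduction

A phylogenetic network records the ancestry of a set of taxa when events such as hybridization rule out a tree. The simplest networks are the level-1 networks, whose cycles are vertex-disjoint. We ask how many aligned sites are needed to reconstruct one.

For trees under the Cavender–Farris–Neyman (CFN) model, Erdős, Steel, Székely and Warnow [5] gave an upper bound governed by the depth of the tree, and Mossel [10] gave lower bounds. For level-1 networks, identifiability from the exact site distribution is known for several substitution models [3, 4]. The closest work to ours is by Frohn et al. [6]. Let $\tilde N$ be the network $N$ with its 2-cycles and 3-cycles suppressed and its 4-cycles undirected. Their main result, Theorem 5.5, asserts that their Dyadic Closure (DC) method returns $\tilde N$ with probability $1-o(1)$ from

$$k>\frac{c\log n}{\bigl(1-\theta_{\max}^{\gamma/s_{\max}}\bigr)^2\,\theta_{\min}^{\,2(\operatorname{depth}(N)+lc(N))}}\tag{1}$$

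sites. Here $n$ is the number of taxa, $\theta(e)=1-2p(e)$ for the mutation probability $p(e)$, and $\gamma$ is the least inheritance probability. Further, $lc(N)$ is the greatest cycle length and $s_{\max}$ is a function of the numerical parameters.

This statement cannot be proved verbatim. Appendix A gives three counterexamples.

1. The DC method can fail with probability tending to one as $k\to\infty$.
2. If $N$ has a 3-cycle, the site distribution need not determine $\tilde N$.
3. Even without 3-cycles, no method achieves a coefficient of the depth below $4$ in the exponent.

Our main result, Theorem 5.2, makes one change for each counterexample. We use a different method, require a margin $\delta$ at 3-cycles, and show that

$$k\ge \frac{c\log n}{\gamma^4\,\delta^2\,\theta_{\min}^{\,4D+22}}$$

sites suffice. Here $D$ is the depth counted in edges of $N$. One may take $\delta=1-\theta_{\max}$ if $N$ has no 3-cycles, or if $\min p(e)\ge2\max p(e)^2$. In those cases (1) itself suffices once the exponent of $\theta_{\min}$ is changed to $4D+24$. Table 1 lists the resulting growth rates. They are those of [6, Table 1], without the condition on $lc(N)$.

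| $\operatorname{depth}(N)$ | $p(e)\in[c_1,c_2]\subset(0,\frac12)$, constant margin | $p(e)\in\bigl[\frac1{\log n},\frac{\log\log n}{\log n}\bigr]$ |
|---|---|---|
| $O(1)$ | logarithmic | polylog |
| $O(\log\log n)$ | polylog | polylog |
| $O(\log n)$ | polynomial | polylog |

*Table 1. Sufficient number of sites, for inheritance probabilities bounded away from zero.*

The argument in [6] classifies short quartets, proves that inference rules generate all other quartet profiles, searches for a suitable quartet width, and calls a separate reconstruction algorithm. We use none of these steps. The correlations across a cut-edge form a matrix of rank one, and we show that, apart from one exception at 4-cycles, no other bipartition comes close to rank one. The cut-edges can then be found by reachability in a directed graph, and each cycle is ordered by a connectivity test.

Several ingredients come from earlier work. Representative leaves are from [5, 6]. Rank-one blocks are used for trees by Jaffe et al. [9], and ranks of flattenings for networks in [4]. Our four-leaf test is a scalar version of the test of Anandkumar et al. [2]. Pivoting on a largest entry is the rank-one case of the maximal-volume principle [7]. Finding a refinement of the tree of blobs and then the circular orders follows work on exact average distances [11, 13]. Our lower bound uses the loss-of-information idea of [10], and anomalies caused by 3-cycles are familiar under the coalescent [1].

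Section 2 fixes notation, and Section 3 proves the structural results. Section 4 presents the algorithm, which Section 5 analyzes. Section 6 is a short discussion.

## 2 Preliminaries

### 2.1 Phylogenetic networks

A *binary rooted network* on a set $X$ of $n\ge4$ taxa is a directed acyclic multigraph with one root, of out-degree two, and with leaf set $X$. Every other vertex has in-degree one and out-degree two, or is a *reticulation*, of in-degree two and out-degree one. Only the root lies on all root-to-leaf paths. The edges entering reticulations are *reticulation edges*. Undirecting all other edges and suppressing the root gives a *semi-directed network*. Throughout, $N$ is such a network and is *level-1*: its cycles are vertex-disjoint. Each cycle then contains exactly one reticulation and both of its incoming edges.

Under the model below, a 2-cycle with its two incident cut-edges acts exactly like a single edge. We replace it by that edge, and all parameters refer to the resulting network. Some such convention is also needed for (1), since a chain of 2-cycles can imitate an arbitrarily long edge.

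A *blob* is a cycle, or a non-leaf vertex on no cycle. Contracting all cycles gives the *tree of blobs*. A *port* is an end of a cut-edge that lies in a blob, and we name it by its vertex. A single-vertex blob has three ports, which we regard as pairwise adjacent. The *branch* of a port is its cut-edge together with everything beyond that edge. Ports are *separate* if their branches are pairwise edge-disjoint.

Two distinct blobs *face* each other through the two ports whose branches contain the other blob. The branch of a reticulation consists of its descendants, so acyclicity gives the following.

**Observation 2.1.** *Of two facing ports, at most one is a reticulation.*

A *split* of $N$ is the bipartition of $X$ induced by a cut-edge. The *diagonal* of a 4-cycle is the bipartition that groups the branches at opposite vertices. All splits and diagonals are induced by the edges of a single tree, obtained by resolving the degree-4 vertices of the tree of blobs. We also use that a tree with leaf set $X$ and no degree-2 vertices is determined by its splits [12].

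A *switching* is a spanning tree of $N$ obtained by deleting one incoming edge at each reticulation. Let $D$ be the least integer such that, for each edge $uv$ of each switching $S$, some leaf is within $D$ edges of $v$ in $S-uv$. The number $\operatorname{depth}(N)$ of [6] is defined in the same way after suppressing degree-2 vertices, and is at most $\log_2n$. Suppression merges a cut-edge with at most one cycle edge at each end. Hence

$$\operatorname{depth}(N)\le D\le3\operatorname{depth}(N)+2.$$

### 2.2 The CFN model and correlations

Each edge has a mutation probability $p(e)\in(0,\frac12)$, and $\theta_{\min},\theta_{\max}$ are the extreme values of $\theta(e)=1-2p(e)$. The two edges entering a reticulation have positive inheritance probabilities with sum one. We write $\gamma$ for the least of these in $N$, and put $\gamma=\frac12$ for a tree.

The $k$ sites are independent. Each site selects a switching according to the inheritance probabilities, independently at each reticulation. One vertex receives a uniform state in $\{-1,1\}$, and the state flips independently along each edge $e$ of the switching with probability $p(e)$. Let $Y(v)$ be the state at $v$.

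The *correlation* $\rho(u,v)=\mathbb E[Y(u)Y(v)]\in(0,1]$ is the expectation, over switchings, of the product of $\theta(e)$ along the $u$–$v$ path. Adjacent ports of a blob therefore have correlation at least $\gamma\theta_{\min}$. Moreover,

$$\rho(u,w)=\rho(u,v)\rho(v,w)\quad\text{if all $u$–$w$ paths contain $v$,}\tag{2}$$

$$\rho(u,w)\ge\rho(u,v)\rho(v,w)\quad\text{if all switchings have the same $u$–$v$ path.}\tag{3}$$

For (2), the two parts of the path depend on disjoint sets of reticulations. For (3), the inequality holds in each switching and one factor is constant.

**Definition 2.2 (Margin).** A number $\delta>0$ is a *margin* for $N$ if $\theta(e)\le1-\delta$ for every non-reticulation edge $e$, and

$$\theta(e)^2\rho(a,h)\rho(b,h)\le(1-\delta)\rho(a,b)\tag{4}$$

for every 3-cycle $a,b,h$ whose reticulation $h$ has a non-pendant cut-edge $e$.

**Observation 2.3.** *If $N$ has no 3-cycles, or if $\min p(e)\ge2\max p(e)^2$, then $1-\theta_{\max}$ is a margin.*

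*Proof.* In a 3-cycle put $p=p(ab)$, so that $\rho(a,b)=1-2p$. Then $\rho(a,h)+\rho(b,h)\le2-2p$, and so $\rho(a,h)\rho(b,h)\le(1-p)^2$. Now (4) follows from $(1-2p)/(1-p)^2\ge1-4p^2\ge\theta_{\max}$. ∎

All our error estimates come from expanding a $2\times2$ determinant.

**Observation 2.4.** *If the entries of a $2\times2$ matrix have absolute value at most $M$ and each changes by at most $\eta\le M$, then the determinant changes by at most $4\eta M+2\eta^2\le6\eta M$.*

## 3 Correlations and rank-one bipartitions

Fix a margin $\delta$ and put

$$\mu=\tfrac12\theta_{\min}^{D+4},\qquad g=\gamma^2\delta\,\theta_{\min}^3.$$

### 3.1 Representative leaves

**Lemma 3.1.** *The branch of every port $p$ contains a leaf $x_p$ with $\rho(p,x_p)\ge\mu$.*

*Proof.* Call $p$ *outward* if no cycle in its branch faces the blob of $p$ through a reticulation. By Observation 2.1, each blob has at most one port that is not outward.

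Suppose $p$ is outward. In each cycle of its branch, the route from the entry port to another vertex depends on the switching only if that vertex is the reticulation. Choose the switching that gives each such route the smaller product of $\theta$-values. It minimizes the path products from $p$ to all leaves of the branch simultaneously. One of these leaves is within $D+1$ edges of $p$ in this switching, so its correlation with $p$ is at least $\theta_{\min}^{D+1}$.

Otherwise the cut-edge of $p$ enters another blob at a port $q$. Two other ports of that blob have correlation at least $\theta_{\min}^2/2$ with $q$: for a cycle, keep the likelier reticulation edge and take the two ports nearest to $q$. One of the two is outward, and (2) completes the proof. ∎

### 3.2 Four-point differences

For ports $a,b,c,d$ write

$$[ab|cd]=\rho(a,b)\rho(c,d)-\rho(a,c)\rho(b,d).$$

This is the minor of $\rho$ with rows $a,d$ and columns $b,c$. It is unchanged if $(a,b,c,d)$ is replaced by $(b,a,d,c)$, $(c,d,a,b)$ or $(d,c,b,a)$.

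**Lemma 3.2.** *Let $a,b,c,d$ be distinct vertices in this order around a cycle with reticulation $h$. Suppose the two disjoint arcs from $a$ to $b$ and from $c$ to $d$ have $j$ edges in total. If $h$ is an inner vertex of one of them, then $[ab|cd]=0$. Otherwise $[ab|cd]\ge\gamma\delta\theta_{\min}^j$.*

*Proof.* In the first case, by symmetry, $b,c,d,a$ lie in this order on a path common to all switchings. Both products equal $\rho(b,c)\rho(c,d)^2\rho(d,a)$.

In the second case, by symmetry, $h=d$ or $h$ is an inner vertex of the arc from $d$ to $a$. Put $s=\rho(a,b)$ and $t=\rho(b,c)\le1-\delta$, so that $\rho(a,c)=st$. There are $\alpha,\beta\ge0$ with

$$\rho(c,d)=\beta+\alpha st,\qquad\rho(b,d)=\beta t+\alpha s.$$

If $h\ne d$, take $\alpha=0$ and $\beta=\rho(c,d)$. If $h=d$, take the products of $\theta$ along the arcs $da$ and $cd$ respectively, each multiplied by the inheritance probability of its reticulation edge. Thus $[ab|cd]=\beta s(1-t^2)\ge\gamma\theta_{\min}^j\delta$. ∎

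Applying the lemma also to $(b,c,d,a)$ shows that, among the three pairings of four vertices of a cycle, *the crossing pairing has a smallest product of correlations*.

**Lemma 3.3.** *Let blobs $K,K'$ face each other through $p,p'$, where $p'$ is not a reticulation. Let $c,d$ be adjacent ports of $K'$ other than $p'$. Then $[ab|cd]\ge g$ for some adjacent ports $a,b$ of $K$ other than $p$. This holds for all such $a,b$ unless $p$ is the reticulation of a cycle of length at least four.*

*Proof.* Let $e$ be the cut-edge of $p$. We have $\rho(p,p')\le\theta(e)$, and $\rho(c,p')\rho(d,p')\le\rho(c,d)$ by (3). Hence (2) gives

$$[ab|cd]\ge\rho(c,d)\bigl(\rho(a,b)-\theta(e)^2\rho(a,p)\rho(b,p)\bigr).$$

This is at least $\delta\rho(a,b)\rho(c,d)\ge g$ whenever (4) holds with $p$ in place of $h$. If $p$ is not a reticulation, (4) follows from (3). If $p$ is the reticulation of a 3-cycle, it holds by assumption.

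In the remaining case, let $ab$ be a non-reticulation edge of $K$ with the largest $\theta$-value. One of its ends, say $a$, is not adjacent to $p$. Each path from $a$ to $p$ uses a non-reticulation edge of $K$, so $\rho(a,p)\le\rho(a,b)$, which gives (4). ∎

### 3.3 Bipartitions that are not splits

View a bipartition $A|B$ of $X$ as a coloring of the leaves. A port has a color if all leaves of its branch have that color.

**Proposition 3.4.** *If $A|B$ is neither a split nor a diagonal, there are separate ports $a,b,c,d$, with $a,d$ of one color and $b,c$ of the other, such that $\bigl|[ab|cd]\bigr|\ge g/2$.*

*Proof.* We use the following fact.

$(*)$ Suppose the vertices of a cycle are two-colored, each color occurs at least twice, and the cycle is not an alternating 4-cycle. Then it has disjoint edges $ab,cd$, in circular order $a,b,c,d$, with $a,d$ of one color and $b,c$ of the other.

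Indeed, let $b,c$ be the ends of a maximal one-colored arc with at least two vertices. If there is none, the cycle alternates and has length at least six, and we use any arc of three vertices. In both cases let $a,d$ be the outer neighbors of the arc.

**Case 1:** *Every cut-edge has a one-colored side.* Direct each cut-edge away from such a side, and each pendant edge away from its leaf. A sink in the tree of blobs is a blob whose ports are all colored. Each color occurs at least twice there, because $A|B$ is not a split. Since $A|B$ is not a diagonal, $(*)$ and Lemma 3.2 give $[ab|cd]\ge g$.

**Case 2:** *Some cut-edge has both colors on both sides.* Within each side, choose an inclusion-minimal branch containing both colors. The cut-edges of these branches lead into blobs $K,K'$ at facing ports $p,p'$. By minimality, the remaining ports of each blob are colored, and both colors occur among them. Thus each blob has two adjacent remaining ports of different colors. By Observation 2.1, assume that $p'$ is not a reticulation. Lemma 3.3 finishes the proof unless $p$ is the reticulation of a cycle of length at least four.

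In that case assign $p$ a color so that each color occurs at least twice on $K$. If $K$ becomes an alternating 4-cycle, the pair $a,b$ supplied by Lemma 3.3 has different colors, and we are done. Otherwise take $a,b,c,d$ from $(*)$. If $p$ is not among them, Lemma 3.2 applies. So assume by symmetry that $p=d$.

Let $b',d'$ be adjacent remaining ports of $K'$ with the colors of $b$ and $a$, respectively. By (2), $\rho(y,d')=\rho(y,p)\rho(p,d')$ for $y\in\{b,c\}$. Therefore

$$\rho(c,p)\,[ab|b'd']-\rho(b,p)\,[ac|b'd']=\rho(b',d')\,[ab|cp]\ge\gamma\theta_{\min}\cdot\gamma\delta\theta_{\min}^2=g.$$

One of the two minors on the left has absolute value at least $g/2$. ∎

## 4 The Pivot Method

The input is an alignment and an error probability $\varepsilon\in(0,1)$. Let $\hat\rho(x,y)$ be the average of $Y(x)Y(y)$ over the sites, and put

$$\tau=2\sqrt{\ln(n/\varepsilon)/k}.$$

For distinct leaves, write $xy\,\|\,zw$ if, possibly after exchanging $z$ and $w$, the inequality

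$$r(x,y)\,r(z,w)>r(x,z)\,r(y,w)$$

holds for all choices of four numbers $r$ within $\tau$ of the corresponding values of $\hat\rho$. It suffices to check the sixteen extreme choices.

**Algorithm 1 (Pivot method).** Return FAIL if a step cannot be carried out.

1. *Bipartitions.* For each ordered pair of distinct leaves $a,b$ with $\hat\rho(a,b)\ne0$, form the digraph $G_{ab}$ on $X$ with an arc $x\to y$ whenever
$$\left|\hat\rho(x,y)-\frac{\hat\rho(x,b)\,\hat\rho(a,y)}{\hat\rho(a,b)}\right|>6\tau.$$
For each $x$, let $R_x$ consist of $a$, $x$ and all leaves reachable from them. If $R_x\ne X$, record $R_x\,|\,X\setminus R_x$. Build the tree $T$ whose splits are the recorded bipartitions and those that cut off one leaf.

2. *Diagonals.* Keep a non-pendant edge $uv$ of $T$ if $xy\,\|\,zw$ for some $x,y$ in different subtrees hanging from $u$ and $z,w$ in different subtrees hanging from $v$. Contract all other non-pendant edges simultaneously.

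3. *Cycles.* At each vertex of degree $\ell\ge4$, number the incident subtrees $1,\dots,\ell$. For distinct indices, write $ij\,\|\,lm$ if the relation holds for some leaves of the respective subtrees. Join $i$ and $j$ if the graph on the other indices with edge set $\{lm: ij\,\|\,lm\}$ is connected. Replace the vertex by the resulting cycle. If $\ell\ge5$, take as reticulation the index $h$ whose neighbors $i,j$ satisfy $ij\,\|\,lm$ for no $l,m\notin\{h,i,j\}$.

The method requires no knowledge of the model parameters.

**Proposition 4.1.** *The Pivot method takes $O(kn^2+n^5)$ arithmetic operations.*

*Proof.* Computing $\hat\rho$ takes $O(kn^2)$. Step 1 is dominated by $O(n^2)$ transitive closures, each taking $O(n^3)$. Steps 2 and 3 inspect $O(n^4)$ quadruples at each of $O(n)$ edges and vertices. ∎

## 5 Performance of the Pivot method under the CFN model

We first pass from ports to leaves. Call the data *accurate* if $\tau\le g\mu^2/100$ and $|\hat\rho(x,y)-\rho(x,y)|\le\tau$ for all leaves $x,y$.

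**Lemma 5.1.** *Suppose the data are accurate, and let $a,b,c,d$ be separate ports.*

*(i) If $\bigl|[ab|cd]\bigr|\ge g/2$ and four numbers $r$ are within $7\tau$ of the corresponding values of $\rho$, then $r(x_a,x_b)r(x_c,x_d)-r(x_a,x_c)r(x_b,x_d)$ is nonzero and has the sign of $[ab|cd]$.*

*(ii) If $[ab|cd]\ge g$, then $x_ax_b\,\|\,x_cx_d$.*

*(iii) If $\rho(a,b)\rho(c,d)$ is a smallest product among the three pairings, then $xy\,\|\,zw$ fails for all leaves $x,y,z,w$ in the branches of $a,b,c,d$, respectively.*

*Proof.* For leaves $x,y$ in the branches of $a,b$, equation (2) gives $\rho(x,y)=\rho(x,a)\rho(a,b)\rho(b,y)$.

For (i), divide $r(x_a,x_b)$ by $\rho(a,x_a)\rho(b,x_b)\ge\mu^2$. The result is within $7\tau/\mu^2$ of $\rho(a,b)$. Doing the same for the other three entries divides the determinant by a positive number. By Observation 2.4, the new determinant is within $42\tau/\mu^2<g/2$ of $[ab|cd]$.

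Part (ii) follows from (i), since numbers within $\tau$ of $\hat\rho$ are within $2\tau$ of $\rho$. For (iii), take $r=\rho$. The three products for the leaves are those for the ports, multiplied by a common positive factor. ∎

We can now prove the main result.

**Theorem 5.2.** *Let $N$ be a binary semi-directed level-1 network with margin $\delta$. From*

$$k\ge\frac{10^6\,\ln(n/\varepsilon)}{\gamma^4\,\delta^2\,\theta_{\min}^{\,4D+22}}$$

*sites generated on $N$ under the CFN model, the Pivot method returns $\tilde N$ with probability at least $1-\varepsilon$.*

*Proof.* The bound on $k$ gives $\tau\le\gamma^2\delta\theta_{\min}^{2D+11}/500\le g\mu^2/100$. By Hoeffding's inequality [8], an average of $k$ independent $\pm1$ variables differs from its mean by more than $\tau$ with probability at most $2e^{-k\tau^2/2}=2\varepsilon^2/n^2$. A union bound shows that the data are accurate with probability at least $1-\varepsilon$. Assume that they are.

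**Claim 1:** *Every recorded bipartition is a split or a diagonal.*

No arc leaves a recorded set $R$. Hence on $R\times(X\setminus R)$ the matrix $r(x,y)=\hat\rho(x,b)\hat\rho(a,y)/\hat\rho(a,b)$ is entrywise within $7\tau$ of $\rho$. All its $2\times2$ minors vanish. The claim follows from Proposition 3.4 and Lemma 5.1(i).

**Claim 2:** *Every split $A|B$ of a non-pendant cut-edge is recorded.*

Choose $(a,b)\in A\times B$ maximizing $M=|\hat\rho(a,b)|$. The representative leaves of the two ends of the cut-edge have correlation at least $\mu^2$, so $M\ge\mu^2-\tau\ge\tau$. By (2), $\rho$ has rank one on $A\times B$. Observation 2.4 then bounds every $2\times2$ minor of $\hat\rho$ on $A\times B$ by $6\tau M$ in absolute value. Thus no arc of $G_{ab}$ leaves $A$.

The sets $R_x$ with $x\in A$ therefore have union $A$. Each contains $a$ and omits $b$. By Claim 1 they are cut off by edges of one tree, all on the path from $a$ to $b$, so they are nested. The largest is $A$.

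**Claim 3:** *Step 2 produces the tree of blobs.*

By Claims 1 and 2, $T$ is the tree of blobs with some diagonals added. At a diagonal, Step 2 tests the crossing pairing of a 4-cycle. That edge is contracted, by Lemmas 3.2 and 5.1(iii).

At a non-pendant cut-edge, apply Observation 2.1 and Lemma 3.3 to the blobs at its ends. This gives adjacent ports $a,b$ at one end and $c,d$ at the other with $[ab|cd]\ge g$. A diagonal groups only non-adjacent ports, so the four branches lie in four different subtrees hanging from this edge of $T$. The edge is kept, by Lemma 5.1(ii).

**Claim 4:** *Step 3 restores every cycle of length at least four, and its reticulation if the length is at least five.*

Identify the indices with the vertices of the cycle. If $ij$ is an edge, Lemmas 3.2 and 5.1(ii) give $ij\,\|\,lm$ for every edge $lm$ disjoint from it. These edges connect the other vertices. If $ij$ is not an edge, it separates the other vertices into two nonempty arcs. By Lemma 5.1(iii), $ij\,\|\,lm$ fails whenever $lm$ crosses $ij$, so the graph is disconnected. Hence the cycle is correct.

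Now let the length be at least five, and let $v$ have neighbors $i,j$. If $v$ is not the reticulation, choose an edge $lm$ avoiding $i,v,j$. Lemma 3.2, with three edges in total, and Lemma 5.1(ii) give $ij\,\|\,lm$. If $v$ is the reticulation, then for all $l,m\notin\{i,v,j\}$ the product $\rho(i,j)\rho(l,m)$ equals the crossing product, by Lemma 3.2. So $ij\,\|\,lm$ fails, and Step 3 selects exactly the reticulation.

By Claims 3 and 4, the output is $\tilde N$. ∎

**Corollary 5.3.** *Run the Pivot method with $\varepsilon=1/n$. Each of the following suffices for it to return $\tilde N$ with probability $1-o(1)$.*

*(a) Bound (1) with the exponent of $\theta_{\min}$ replaced by $4D+24$, if $N$ has a reticulation and $1-\theta_{\max}$ is a margin.*

*(b) Sequence lengths with the growth rates in Table 1.*

*Proof.* (a) Consider the equation defining $s$ in [6, Section 5], for an edge with inheritance probability $1-\gamma$. Its left side is at least $(1-\gamma)/\gamma\ge1$. Its right side is $(4s^3+4s^2-s-1)/(12s^2+4s+1)\le s$. Thus $s_{\max}\ge1/(2\gamma)$, and with $\delta=1-\theta_{\max}$,

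$$1-\theta_{\max}^{\gamma/s_{\max}}\le2\gamma^2\ln(1/\theta_{\max})\le2\gamma^2\delta/\theta_{\min}.$$

So Theorem 5.2 applies when $c$ is a large enough absolute constant.

(b) In the first regime, Theorem 5.2 requires $e^{O(\operatorname{depth}(N)+1)}\log n$ sites. In the second, Observation 2.3 gives a margin $\delta\ge2/\log n$ for large $n$, whether or not $N$ has 3-cycles. Since $D=O(\log n)$, we also have $\theta_{\min}^{-4D-22}=e^{O(\log\log n)}$. ∎

## 6 Discussion

The growth rates announced in [6] hold for networks without 3-cycles, and for all level-1 networks in the regime of small mutation probabilities. Long cycles require no extra data, because the proof uses the lower bound of Lemma 3.2 only for arcs with at most three edges in total.

The coefficient $4$ of $D$ is optimal by Proposition A.3. We have not optimized the constants or the power of $\gamma$. Proposition A.2 shows that the margin cannot be allowed to vanish. It remains to determine the sequence length required when the left side of (4) strictly exceeds $\rho(a,b)$, a case that our theorem does not cover.

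## A Counterexamples to the original statement

**Proposition A.1.** *For every $n\ge4$ there is a network, whose only cycle has length four, on which the DC method returns $\tilde N$ with probability tending to zero as $k\to\infty$.*

*Proof.* For a set of four leaves, the DC method sorts the three pairing sums of the distances $-\frac12\ln\hat\rho$. Let $\Delta_1$ be the middle sum minus the smallest, and $\Delta_2$ the largest minus the middle. If $\Delta_1>\Delta_2$, it records only the quartet tree with the smallest sum [6, Algorithm 2].

Take a cycle $a,b,c,h$ with reticulation $h$ and inheritance probability $\frac45$ on $ch$. Attach leaves to $b,c,h$ and a binary tree with $n-3$ leaves to $a$. Put $\theta(e)=1/\sqrt2$ on all edges. The formulas in Lemma 3.2 give

$$\rho(a,b)\rho(c,h)=\tfrac9{20},\qquad\rho(b,c)\rho(a,h)=\tfrac6{20},\qquad\rho(a,c)\rho(b,h)=\tfrac5{20}.$$

For four leaves from different branches, $\Delta_1\to\frac12\ln\frac32$ and $\Delta_2\to\frac12\ln\frac65$. Any other four leaves are divided into pairs by a cut-edge. By (2) and (3), that pairing has the strictly largest product and the other two are equal.

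So, with probability tending to one, everything recorded is a quartet of the tree obtained by deleting $ah$. The inference rules of [6] then produce only quartets of that tree, and the method returns that tree or fails. ∎

**Proposition A.2.** *For every $n\ge4$ there are networks $N,N'$, each with one 3-cycle and with numerical parameters independent of $n$, that have the same site distribution although $\tilde N\ne\tilde N'$.*

*Proof.* Take a 3-cycle $a,b,h$ with inheritance probabilities $\frac12$ and a cut-edge $hw$. Put $\theta(ab)=\frac14$ and $\theta(ah)=\theta(bh)=\theta(hw)=\sqrt{4/5}$. Then $\rho(a,w)=\rho(b,w)=\frac12$. Add edges $az_1,bz_2$ with $\theta=\frac12$ and edges $wz_3,wz_4$ with $\theta=\frac14$.

All six correlations $\rho(z_i,z_j)$ equal $\frac1{16}$. The law of four signs is determined by its moments. Here the odd moments vanish and the fourth is symmetric, so the law of $(Y(z_1),\dots,Y(z_4))$ is invariant under permutations.

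Let each $z_i$ be the root of a binary tree, possibly a single leaf, with $\theta=\frac12$ on its edges. Exchanging the trees at $z_2$ and $z_3$ changes the split of $hw$ but not the site distribution. ∎

**Proposition A.3.** *Let $\kappa<4$, and fix $\theta\in(0,\frac12)$ with $16\theta^{4-\kappa}<1$. Consider the networks whose only cycle has length four, with $\gamma=\frac12$ and all $\theta(e)=\theta$. No method recovers $\tilde N$ on this class with probability $1-o(1)$ from $O(\theta^{-\kappa D}\log n)$ sites. The same holds with $\operatorname{depth}(N)$ in place of $D$.*

*Proof.* Attach a complete binary tree of height $j$, by a cut-edge at its root, to each vertex of a 4-cycle. Then $n=2^{j+2}$ and $j\le\operatorname{depth}(N)\le D\le j+2$. Exchanging the trees at two adjacent vertices gives $N'$ with $\tilde N'\ne\tilde N$.

For a vertex of one of the trees, let $m$ be the conditional mean of its state given the leaf states below it. By Bayes' rule, the values $m',m''$ at its children satisfy

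$$|m|=\left|\frac{\theta m'+\theta m''}{1+\theta^2m'm''}\right|\le\theta|m'|+\theta|m''|.$$

Thus the values $m_1,\dots,m_4$ at the roots have absolute value at most $\eta=(2\theta)^j$.

Let $L_i$ be the leaf pattern of the $i$th tree and $\sigma_i$ its root state. Then $\mathbb P(L_i\mid\sigma_i)=\mathbb P(L_i)(1+\sigma_im_i)$. Multiply these four expressions and average over the root states, whose odd moments vanish. In either network, the probability of a pattern is $\prod_i\mathbb P(L_i)$ times a factor within $6\eta^2+\eta^4\le7\eta^2$ of one.

For large $j$, the two site distributions therefore have $\chi^2$-divergence $O(\eta^4)$. This also bounds their Kullback–Leibler divergence, which is additive over sites. By Pinsker's inequality, the two distributions of alignments have total variation distance $O(\sqrt{k\eta^4})$. For $k=O(j\theta^{-\kappa j})$ we have

$$k\eta^4=O\bigl(j\,(16\theta^{4-\kappa})^j\bigr)\to0.$$

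Every method thus succeeds with probability at most $\frac12+o(1)$ on one of the two networks. ∎

On this class $s_{\max}$ and $lc(N)$ are constants. Taking $\kappa=2$ and $\theta<\frac14$ shows that (1) is insufficient for every method.
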